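# Guessing Representatives Is Essentially Optimal for Median Multiagent Knapsack under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiagent knapsack under the median rule, $n$ voters assign utilities to $m$ items, and a voter values a bundle by her $\lambda$-th best item in it, where $\lambda$ is part of the input. Gupta, Jain, and Seetharaman find an optimal bundle within a budget by guessing this item for every voter, which takes $m^n$ guesses. We show that the exponent is asymptotically optimal under the Strong Exponential Time Hypothesis (SETH): for every $\varepsilon>0$ and every sufficiently large fixed $n$, no algorithm runs in $O(m^{(1-\varepsilon)n})$ time, even for Borda utilities and costs at most $m^2$. We also show that the lower bound needs both unequal costs and large $\lambda$. If all costs are one, or if $\lambda$ is constant, then time $f(n)\,m^{3n/4}$ times a fixed polynomial suffices. Thus, under SETH, the knapsack problem has a strictly larger exponent than committee selection under the same rule, for all large $n$.

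## 1 Introduction

A group that spends a common budget, as in participatory budgeting, faces a knapsack problem whose objective aggregates many preferences. When the group is small and the list of options is long, it is natural to take the number of voters as a parameter. For some aggregation rules this gives algorithms that are polynomial for every fixed group size, with a degree that grows with the group. We determine, under SETH, how fast the degree must grow for the median rule.

The *representative* of a voter $v$ in a bundle $Z$ is her $\lambda$-th most preferred item of $Z$. Her *satisfaction* $\mathtt{sat}^\lambda_v(Z)$ is the utility of that item, or $0$ if $|Z|<\lambda$.

> **Median-Utilitarian Knapsack (Median-UK)**
>
> **Input:** A set $P$ of $m$ items with positive integer costs $\mathtt c(p)$, nonnegative integer utilities $\mathtt{util}_v(p)$ for voters $v\in[n]$, and positive integers $\lambda\le m$, $\mathtt b$, and $\mathtt{u_{tgt}}$.
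>
> **Question:** Is there a bundle $Z\subseteq P$ with $\mathtt c(Z)\le \mathtt b$ and $\sum_v \mathtt{sat}^\lambda_v(Z)\ge \mathtt{u_{tgt}}$?

The case of unit costs is committee selection.

**Background.** Skowron et al. [14] studied the median rule for committees, and Fluschnik et al. [7] studied the case $\lambda=1$ with costs. Gupta et al. [9] introduced Median-UK and solved it in $O((m(\lambda+1))^n\,\mathrm{poly}(n,m))$ time. Their algorithm guesses all representatives and solves a weighted set multicover instance for each guess. A multicover algorithm of Bredereck et al. [5] replaces the factor $(\lambda+1)^n$ by a function of $n$. What remains is the factor $m^n$.

The closest lower bound we know is the W[1]-hardness of median committee selection with respect to $n$, due to Bredereck et al. [4]. It does not determine the exponent. In fact, Theorem 3 below shows that no lower bound for committees can reach an exponent above $3n/4+O(1)$.

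**Our contributions.** Our main result is that, under SETH, the optimal exponent of $m$ for Median-UK is $n-o(n)$ (Theorem 1). The hard instances have Borda utilities, polynomially bounded costs, and $\lambda=\Theta(m)$ for fixed $n$. Consequently, writing the numbers in unary does not help. The same instances determine the asymptotic exponent of $1/\delta$ in a $(1-\delta)$-approximation scheme (Corollary 2).

We then show that exhaustive guessing can be beaten when $\lambda$ is small (Theorem 2) and when all costs are one (Theorem 3). Table 1 collects the bounds.

| Restriction | Result | Ref. |
|---|---|---|
| None | $(m(\lambda+1))^n$ | [9] |
| None | $f(n)\,m^n$ | [5, 9], Prop. 2 |
| Borda utilities, costs $\le m^2$ | no $f(n)\,m^{(1-\varepsilon)n}$ under SETH | Thm. 1, Cor. 1 |
| $(1-\delta)$-approximation | $f(n)\,\delta^{-n}$; no $f(n)\,\delta^{-(1-\varepsilon)n}$ under SETH | Cor. 2 |
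| None | $f(n)\,(m^{3/4}(\lambda+1))^n$ | Thm. 2 |
| Unit costs | $f(n)\,m^{3n/4}$ | Thm. 3 |
| Unit costs | no $f(n+\mathtt b)\,m^{o(n)}$ under ETH | Prop. 3 |

*Table 1. Running times for Median-UK, up to a fixed polynomial in the input length. Here $\varepsilon>0$ is any constant, and ETH is the Exponential Time Hypothesis.*

The lower bound has two steps. First, we pack a truth assignment into $n$ integers, wasting almost no bits, so that each clause can be checked from a single sum of these integers. Second, we check all $2^n-1$ sums with only $n$ voters, by making the cheapest bundle solve a least-squares problem.

Several ingredients have precedents. Abboud et al. [1] group the variables of a sparse formula into large digits in their lower bound for Subset Sum. Our placement of the digits is related to the use of induced matchings to share a communication channel [3], and to the subset-indexed placement in coded caching [12]. Our algorithms combine meet-in-the-middle with the space partition of Overmars and Yap [13].

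**Preliminaries.** We write $[i,j]=\{i,\dots,j\}$, $[n]=[1,n]$, and $y(S)=\sum_{v\in S}y_v$. The indicator of a condition is $\mathbb I[\cdot]$. The letter $f$ denotes a computable function that may change between occurrences. We write $\mathrm{poly}$ for a polynomial in the input length $|\mathcal I|$ whose degree does not depend on $n$. Statements marked (†) are proved in the Appendix.

For each voter $v$, fix a bijection $\mathrm{rank}_v\colon P\to[m]$ that lists the items by nonincreasing utility. Let $u_v(t)$ be the utility of her item of rank $t$. The utilities are *Borda* if $u_v(t)=m-t$.

A vector $t\in[m]^n$ is *feasible* if some bundle of cost at most $\mathtt b$ contains, for every $v$, at least $\lambda$ items $p$ with $\mathrm{rank}_v(p)\le t_v$. An instance is a yes-instance exactly when some feasible $t$ has *value* $\sum_v u_v(t_v)\ge\mathtt{u_{tgt}}$. The *type* of an item $p$ under $t$ is $\{v:\mathrm{rank}_v(p)\le t_v\}$.

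SETH [10] asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O(2^{(1-\varepsilon)N})$-time algorithm. We use the following standard consequence of sparsification [11].

**Proposition 1 (†).** *Assume SETH. For every $\varepsilon\in(0,1)$ there are $k$ and $D$ such that $k$-SAT has no $O(2^{(1-\varepsilon)N})$-time algorithm, even if every variable occurs in at most $D$ clauses.*

## 2 Hardness of Median-UK

We first record the upper bound to be matched. In Weighted Set Multicover, we are given a list of subsets of an $n$-element universe, their costs, a covering requirement for each element, and a budget. Bredereck et al. [5] find a subfamily that meets the requirements within the budget, if one exists, in $f(n)\,\mathrm{poly}$ time. Testing whether $t$ is feasible is this problem with the item types as the sets. Trying every $t$, as in [9], gives the following.

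**Proposition 2.** *Median-UK can be solved in $f(n)\,m^n\,\mathrm{poly}$ time.*

**Theorem 1.** *Assume SETH. For every $\varepsilon\in(0,1)$ there is an $n_0$ such that, for every fixed $n\ge n_0$, Median-UK with $n$ voters cannot be solved in $O(m^{(1-\varepsilon)n})$ time. This holds even for Borda utilities, costs at most $m^2$, and budget at most $m^3$.*

The reduction passes through the following problem. Throughout the proof, $n$ is a constant, and $O(\cdot)$ may hide factors that depend on it.

> **$n$-Sum Pattern**
>
> **Input:** An integer $R\ge1$ and a set $A_S\subseteq[0,R]$ for every nonempty $S\subseteq[n]$.
>
> **Question:** Is there a vector $y\in\mathbb Z^n$ with $y(S)\in A_S$ for every nonempty $S\subseteq[n]$?

### 2.1 From Satisfiability to Sum Pattern

Think of $y_1,\dots,y_n$ as the rows of a table of digits, where each occupied cell stores a block of variables. To check a clause, we add the rows that contain its blocks. A block can be read from this sum if the other added rows are empty in its column. For a tight bound, however, almost all cells must be occupied. The next lemma meets both demands.

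**Lemma 1.** *Fix integers $n>\Delta\ge1$. Given a graph with $h\ge1$ vertices and maximum degree at most $\Delta$, one can compute in polynomial time an integer*
$$L\le \frac{h}{n-\Delta}+O(\sqrt h)$$
*and a placement of the vertices $x$ in distinct cells $(\mathrm{row}(x),\mathrm{col}(x))\in[n]\times[L]$ with the following property. Whenever $x$ and $x'$ are adjacent and lie in different rows, the cell $(\mathrm{row}(x'),\mathrm{col}(x))$ is empty.*

*Proof.* Give each vertex $x$ an independent, uniformly random permutation $\pi_x$ of $[n]$, and set $\mathrm{row}(x)=\pi_x(1)$. Take the rows of the neighbors of $x$, excluding $\mathrm{row}(x)$. Extend this set to a set $E(x)$ of size exactly $\Delta$ by adding $\pi_x(2),\pi_x(3),\dots$ in order, skipping elements already present.

The *label* of $x$ is $(\mathrm{row}(x),E(x))$. It is one of the $Q=(n-\Delta)\binom n\Delta$ pairs $(v,E)$ with $|E|=\Delta$ and $v\notin E$. Composing every $\pi_x$ with one fixed permutation of $[n]$ preserves their joint distribution and applies that permutation to every label. Permutations act transitively on the $Q$ pairs, so each label is uniformly distributed.

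Let $h_{v,E}$ be the number of vertices with label $(v,E)$, and put
$$W=\sum_{(v,E)}\Big(h_{v,E}-\frac hQ\Big)^2=\sum_{x,x'}\Big(\mathbb I[x\text{ and }x'\text{ have the same label}]-\frac1Q\Big),$$
where the last sum is over all ordered pairs of vertices. Vertices at distance at least three have independent labels, so their term has expectation zero. At most $\Delta^2+1$ vertices lie within distance two of a given vertex. Hence $\mathbb E[W]\le(\Delta^2+1)h$.

Each term depends on at most $2\Delta+2$ permutations, so conditional expectations of $W$ can be computed in polynomial time. Fix the permutations one at a time without increasing the conditional expectation. The resulting labels satisfy $W\le(\Delta^2+1)h$, and therefore
$$h_{v,E}\le h/Q+\sqrt{(\Delta^2+1)h}\qquad\text{for every }(v,E).$$

For each set $E$, create $\max_{v\notin E}h_{v,E}$ new columns. Place the vertices with label $(v,E)$ in distinct cells of row $v$ within these columns. The total number of columns is at most $\binom n\Delta h/Q+O(\sqrt h)$, as claimed. In the column of $x$, all rows of $E(x)$ are empty. These include the row of every neighbor of $x$ that lies in a different row. ∎

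**Lemma 2.** *Assume SETH. For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $n$, $n$-Sum Pattern cannot be solved in $O(R^{(1-\varepsilon)n})$ time.*

*Proof.* Take $k$ and $D$ from Proposition 1, applied with $\varepsilon^2/2$. Choose an integer $w\ge1$ with $(\log_2k)/w<\varepsilon$, and set $\Delta=wDk$. Let $n>\Delta$ be large enough that
$$\Big(1+\frac{\log_2 k}{w}\Big)\frac n{n-\Delta}\le1+\varepsilon\qquad\text{and}\qquad(1-\varepsilon)n\ge1.\tag{1}$$

Consider a $k$-CNF formula on $N$ variables, each occurring in at most $D$ clauses. We may assume that no clause is empty and, after adding dummy variables, that $w$ divides $N$. Split the variables into $h=N/w$ blocks of size $w$. Join two blocks if some clause meets both. This graph has maximum degree at most $\Delta$, so we can place its vertices by Lemma 1.

Put $\kappa=k2^w$ and $R=n\kappa^L$. A truth assignment gives each block $x$ a number $a_x\in[0,2^w-1]$. We encode the assignment by
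$$y_v=\sum_{x:\ \mathrm{row}(x)=v}a_x\,\kappa^{\mathrm{col}(x)-1}\qquad(v\in[n]).$$
Let $B_v$ be the set of possible values of $y_v$. The encoding is a bijection between truth assignments and $B_1\times\dots\times B_n$. Every encoded vector satisfies $0\le y(S)\le R$ for all $S$.

For a clause $C$, let $S_C$ be the set of rows of the blocks that $C$ meets. Since $|S_C|\le k$, no carry occurs when $y(S_C)$ is computed in base $\kappa$. Let $x$ be a block that $C$ meets. Every row of $S_C$ other than $\mathrm{row}(x)$ contains a neighbor of $x$, and so it is empty in column $\mathrm{col}(x)$. Thus
$$\text{the digit of }y(S_C)\text{ in column }\mathrm{col}(x)\text{ is }a_x.\tag{2}$$

Say that $z\in[0,R]$ *passes* $C$ if its digits in the columns of the blocks met by $C$ are less than $2^w$ and, read as assignments to those blocks, satisfy $C$. Let $A_S$ consist of all $z\in[0,R]$ that pass every clause $C$ with $S_C=S$. For $S=\{v\}$, require in addition that $z\in B_v$.

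The singleton conditions force every solution to encode an assignment. By (2), an encoded vector is a solution exactly when its assignment satisfies the formula.

The construction takes $R\cdot N^{O(1)}$ time, and
$$\log_2R\le\Big(1+\frac{\log_2k}{w}\Big)\frac N{n-\Delta}+O(\sqrt N).$$
By (1), an $O(R^{(1-\varepsilon)n})$-time algorithm would decide the formula in $2^{(1-\varepsilon^2)N+O(\sqrt N)}$ time. This contradicts the choice of $k$ and $D$. ∎

### 2.2 From Sum Pattern to Median-UK

We cannot afford a voter for each sum. Instead, each set $S$ gets a group of items that the voters in $S$ rank highly. Taking $x_S$ items from this group has a cost that is essentially quadratic in $x_S$. Once the totals $\sum_{S\ni v}x_S$ are fixed, the real vector minimizing $\sum_Sx_S^2$ has the form $x_S=y(S)$. The budget can therefore force all group counts to be sums of the same $n$ numbers. Private items with decreasing costs cancel the dependence of this minimum on $y$, and a small surcharge detects $x_S\notin A_S$.

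**Lemma 3.** *Fix $n\ge2$. Given an instance of $n$-Sum Pattern and $Y\in[0,R]$, one can construct in $O(R^2)$ time an instance $\mathcal I_Y$ of Median-UK with $n$ voters, $m=\Theta(R)$ items, Borda utilities, costs at most $m^2$, and budget at most $m^3$. It is a yes-instance if and only if the given instance has a solution with $y([n])=Y$.*

*Proof.* Below, $S$ ranges over the nonempty subsets of $[n]$. Define
$$\alpha=2^{n-2},\quad a=2\alpha R,\quad \lambda=a+1,\quad H=\alpha(n+1)Y,\quad K=n\lambda^2+1,$$
and let $g_S(x)=x^2+\mathbb I[x\notin A_S]$ for $x\in[0,R]$.

*Items.* For each $S$, create a group of *shared* items $p_{S,1},\dots,p_{S,R}$. For each voter $v$, create *private* items $q_{v,1},\dots,q_{v,\lambda}$. Thus $m=(2^n-1)R+n\lambda$. The costs are
$$\mathtt c(p_{S,j})=K|S|+\alpha\big(g_S(j)-g_S(j-1)\big),\qquad \mathtt c(q_{v,j})=2(\lambda-j)+1.$$
We have $2j-2\le g_S(j)-g_S(j-1)\le2j$. So the costs in group $S$ are nondecreasing in $j$ and are at least $K|S|$.

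*Preferences.* Exactly $a$ shared items belong to groups $S\ni v$. Voter $v$ ranks these first, in any order. She then ranks $q_{v,1},\dots,q_{v,\lambda}$ in this order, followed by all remaining items. The utilities are Borda.

*Budget and target.* Set
$$b_0=n\lambda^2-\alpha YH-\alpha\sum_Sg_S(0),\qquad \mathtt b=KH+b_0,\qquad \mathtt{u_{tgt}}=n(m-a-\lambda)+H.$$
Note that $n\lambda^2>4n\alpha^2R^2$, while $\alpha YH\le2n\alpha^2R^2$ and $\alpha\sum_Sg_S(0)\le4\alpha^2$. Hence $0<b_0<K$. The target is positive because $m>a+\lambda$. Every cost is at most $nK+a\le m^2$. Finally, $H\le na<m$, so $\mathtt b<K(H+1)\le m^3$.

For a bundle $Z$, let $x_S$ be the number of its items in group $S$, and put $\sigma_v=\sum_{S\ni v}x_S\le a$. Call $Z$ *regular* if $\sum_v\sigma_v=H$ and $Z$ contains $q_{v,1},\dots,q_{v,\lambda-\sigma_v}$ for every $v$.

**Claim 1.** *Every solution of $\mathcal I_Y$ is regular, and every regular bundle has total satisfaction exactly $\mathtt{u_{tgt}}$.*

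Let $Z$ be a solution. Its cost is at least $K\sum_S|S|x_S=K\sum_v\sigma_v$. Since $\mathtt b<K(H+1)$, we get $\sum_v\sigma_v\le H$.

The target is positive, so $|Z|\ge\lambda$. The representative of $v$ has rank at least $\lambda=a+1$. Write this rank as $a+\tau_v$. Exactly $\lambda-\sigma_v$ items of $Z$ have ranks in $[a+1,a+\tau_v]$, so $\tau_v\ge\lambda-\sigma_v$. The total satisfaction is therefore
$$\sum_v(m-a-\tau_v)\le n(m-a-\lambda)+\sum_v\sigma_v\le\mathtt{u_{tgt}}.$$
Both inequalities must be equalities. Hence $\sum_v\sigma_v=H$, and $Z$ contains every item that $v$ ranks in $[a+1,a+\lambda-\sigma_v]$. Thus $Z$ is regular.

In any regular bundle, the representative of $v$ is $q_{v,\lambda-\sigma_v}$, and the same sum equals $\mathtt{u_{tgt}}$. This proves Claim 1.

**Claim 2.** *Let $Z$ be regular, and define real numbers $y_v=\sigma_v/\alpha-Y$. Then $y([n])=Y$ and*
$$\mathtt c(Z)-\mathtt b\ \ge\ \alpha\sum_S\Big(\big(x_S-y(S)\big)^2+\mathbb I[x_S\notin A_S]\Big).\tag{3}$$
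*Equality holds if $Z$ consists exactly of the first $x_S$ items of each group $S$ and the first $\lambda-\sigma_v$ private items of each voter $v$.*

First, $y([n])=H/\alpha-nY=Y$. One voter belongs to $2\alpha$ sets $S$, and two distinct voters belong together to $\alpha$ sets. So every real vector $y$ with $y([n])=Y$ satisfies
$$\sum_{S\ni v}y(S)=2\alpha y_v+\alpha(Y-y_v)=\alpha(y_v+Y).\tag{4}$$
For our vector, the right-hand side is $\sigma_v$. It follows that both $\sum_Sy(S)^2$ and $\sum_Sx_S\,y(S)$ equal $\sum_vy_v\sigma_v$. Consequently,
$$\alpha\sum_S\big(x_S-y(S)\big)^2=\alpha\sum_Sx_S^2-\alpha\sum_vy_v\sigma_v=\alpha\sum_Sx_S^2-\sum_v\sigma_v^2+\alpha YH.\tag{5}$$

The first $x_S$ items of group $S$ are a cheapest choice of that size. The first $\lambda-\sigma_v$ private items of $v$ cost $\lambda^2-\sigma_v^2$ in total. Hence
$$\mathtt c(Z)\ge KH+\alpha\sum_S\big(g_S(x_S)-g_S(0)\big)+\sum_v(\lambda^2-\sigma_v^2),$$
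with equality in the stated case. Subtracting $\mathtt b$ from the right-hand side leaves $\alpha\sum_Sg_S(x_S)-\sum_v\sigma_v^2+\alpha YH$. By (5), this is the right-hand side of (3). This proves Claim 2.

We can now prove the equivalence. Suppose that $y$ solves Sum Pattern and $y([n])=Y$. Take the first $x_S=y(S)$ items of each group $S$. By (4), $\sigma_v=\alpha(y_v+Y)$, and so $\sum_v\sigma_v=H$. Add the first $\lambda-\sigma_v$ private items of each voter. The resulting bundle is regular, and the vector associated with it in Claim 2 is $y$. It meets the target by Claim 1 and costs exactly $\mathtt b$ by Claim 2.

Conversely, let $Z$ solve $\mathcal I_Y$. It is regular, and the left-hand side of (3) is at most zero. Thus $y(S)=x_S\in A_S$ for every $S$. The singleton sets show that $y$ is integral. So $y$ solves Sum Pattern, and $y([n])=Y$. ∎

*Proof of Theorem 1.* Suppose that the restricted instances with $n$ voters can be solved in $O(m^{(1-\varepsilon)n})$ time. Given an instance of $n$-Sum Pattern, construct and solve $\mathcal I_Y$ for every $Y\in[0,R]$. By Lemma 3, this decides the instance in $O(R^{(1-\varepsilon)n+1}+R^3)$ time. For $n\ge\max\{2/\varepsilon,6\}$, this is $O(R^{(1-\varepsilon/2)n})$. For all sufficiently large $n$, this contradicts Lemma 2. ∎

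The hard instances have length $O(m^3)$ even in unary, and a fixed polynomial factor is absorbed by taking $n$ larger. Since $\lambda\le m$, we obtain a limit on improving the two factors of $(m(\lambda+1))^n$ together.

**Corollary 1.** *Assume SETH, and let $\gamma,\gamma'\ge0$ be constants with $\gamma+\gamma'<1$. Then Median-UK has no $f(n)\,m^{\gamma n}(\lambda+1)^{\gamma'n}\,\mathrm{poly}$-time algorithm, even if all numbers are given in unary.*

Gupta et al. also consider the number $d$ of voters whose preferences must change for all preference orders to coincide. As $d<n$, Corollary 1 also holds with $d$ in place of $n$.

Because the utilities in Theorem 1 are small, the lower bound transfers to approximation, where it matches routine rounding.

**Corollary 2 (†).** *For $\delta\in(0,1)$, a bundle within the budget whose satisfaction is at least $1-\delta$ times the optimum can be found in $f(n)\,\delta^{-n}\,\mathrm{poly}$ time. Under SETH, this is impossible in $f(n)\,\delta^{-(1-\varepsilon)n}\,\mathrm{poly}$ time for any constant $\varepsilon\in(0,1)$.*

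## 3 Algorithms for Special Cases

The reduction uses a large $\lambda$ and many different costs. We now show that neither feature can be dropped. The plan is to divide the $m^n$ vectors $t$ into about $m^{n/2}$ boxes in which different voters affect disjoint sets of items. Each box contains at most about $m^{n/2}$ vectors, and we search it by meet-in-the-middle.

A *box* is a product $I_1\times\dots\times I_n$ of intervals of $[m]$. In such a box, an item $p$ is *undecided for $v$* if $\min I_v<\mathrm{rank}_v(p)\le\max I_v$. Otherwise, whether $v$ belongs to the type of $p$ is the same throughout the box. The following is the partition of Overmars and Yap [13], adapted to rankings.

**Lemma 4.** *Let $s=\lceil\sqrt m\rceil$. The set $[m]^n$ can be partitioned into at most $n!\,s^n$ boxes such that, in each box, every interval has at most $s$ elements and every item is undecided for at most one voter. The boxes can be listed in $n!\,s^n\,\mathrm{poly}$ time.*

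*Proof.* We choose the intervals recursively. Given $I_1,\dots,I_{v-1}$, at most $(v-1)s$ items are undecided for an earlier voter. Split $[m]$ into at most $s$ intervals with at most $s$ elements each. For each of those undecided items $p$, make a further cut immediately before $\mathrm{rank}_v(p)$. This gives at most $vs$ choices of $I_v$, and none of them makes such an item undecided for $v$. The number of boxes is at most $\prod_v(vs)=n!\,s^n$. ∎

Split the voters into sets $V_1,V_2$ of size at most $\lceil n/2\rceil$, and write $t=(t^1,t^2)$ accordingly. The value of $t$ splits as $U_1(t^1)+U_2(t^2)$.

In a given box, let $P_2$ be the set of items undecided for a voter of $V_2$, and let $P_1=P\setminus P_2$. By Lemma 4, *the types of the items in $P_i$ depend only on $t^i$*. Each $t^i$ has at most $s^{\lceil n/2\rceil}$ choices. Over all boxes, the two lists of choices therefore have total length at most
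$$2\,n!\,s^{n+\lceil n/2\rceil}\le f(n)\,m^{(3n+1)/4}.\tag{6}$$

### 3.1 When $\lambda$ Is Small

**Theorem 2.** *Median-UK can be solved in $f(n)\,(m^{3/4}(\lambda+1))^n\,\mathrm{poly}$ time.*

*Proof.* Fix a box. For $z\in[0,\lambda]^n$, let $C_i(t^i,z)$ be the least cost of a subset of $P_i$ in which each voter $v$ belongs to the types of at least $z_v$ items. For each $t^i$, we compute these values by the dynamic program of [9, Lemma 1].

*Base Case:* $T[z,0]=0$ if $z=0$, and $T[z,0]=\infty$ otherwise.

*Recursive Step:* Let $p$ be the $j$-th item of $P_i$, and let $\chi$ be the characteristic vector of its type. Then
$$T[z,j]=\min\{T[z,j-1],\ \mathtt c(p)+T[\max(z-\chi,0),j-1]\},$$
where the maximum is coordinatewise.

This gives $C_i(t^i,z)=T[z,|P_i|]$ for all $z$ in $(\lambda+1)^n\,\mathrm{poly}$ time. The vector $(t^1,t^2)$ is feasible exactly when some $z$ satisfies
$$C_1(t^1,z)+C_2(t^2,\lambda\mathbf 1-z)\le\mathtt b.$$
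For each $z$, sort the choices of $t^2$ by the second term and store the prefix maxima of $U_2$. One binary search per $t^1$ then finds its best affordable partner. The running time follows from (6). ∎

In particular, if $\lambda\le m^\gamma$ for a constant $\gamma<1/4$, then the exponent is at most $(3/4+\gamma)n+O(1)$.

### 3.2 When All Costs Are One: Committee Selection

With unit costs, feasibility depends only on the number of items of each type. It is then a fixed condition of linear arithmetic, to be tested over a pair of lists. Gokaj and Künnemann [8] study problems of this form in general.

We need two classical facts.

- *Presburger's quantifier elimination.* Every formula of linear integer arithmetic can be effectively rewritten as a disjunction of conjunctions of linear inequalities and linear congruences with constant moduli.
- *Dominance search* [2]. Given two lists with $J\ge2$ points of $\mathbb Z^r$ in total, one can decide with $f(r)\,J\log^rJ$ operations whether some point of the first is coordinatewise at most some point of the second.

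**Theorem 3.** *Median-UK with unit costs can be solved in $f(n)\,m^{3n/4}\,\mathrm{poly}$ time, for arbitrary $\lambda$ and utilities.*

*Proof.* Let $\nu=(\nu_S)_{S\subseteq[n]}$ count the items of each type under $t$. Then $t$ is feasible exactly when there are integers $x_S$ with
$$0\le x_S\le\nu_S\ \text{ for all }S,\qquad\sum_Sx_S\le\mathtt b,\qquad\sum_{S\ni v}x_S\ge\lambda\ \text{ for all }v.$$
With $\nu$, $\mathtt b$, and $\lambda$ as free variables, this formula depends only on $n$. Eliminate its quantifiers. The number of resulting conjunctions, their lengths, their coefficients, and the least common multiple $M$ of their moduli are all bounded by a function of $n$.

Fix a box and a conjunction. We have $\nu=\nu^1(t^1)+\nu^2(t^2)$, where $\nu^i$ counts the items of $P_i$. Group the choices of $t^i$ by $\nu^i(t^i)\bmod M$. There are $f(n)$ pairs of groups, and each pair determines whether the congruences hold.

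Consider a pair of groups for which they hold. By linearity, each inequality has the form $\varphi_j(t^1)\le\psi_j(t^2)$. So does the target condition $\mathtt{u_{tgt}}-U_1(t^1)\le U_2(t^2)$. Finding a suitable pair $(t^1,t^2)$ is thus a dominance search in dimension $r\le f(n)$. Since $J\le2m^n$, we have $\log^rJ\le f(n)\,m$. The running time again follows from (6). ∎

For unit costs, the exponent must still be linear in $n$. A standard edge-selection reduction shows this, even for small budgets.

**Proposition 3 (†).** *Median-UK with unit costs and unary utilities is W[1]-hard with respect to $n+\mathtt b$. Under ETH, it has no $f(n+\mathtt b)\,|\mathcal I|^{o(n)}$-time algorithm.*

Theorem 3 of [9] states that Median-UK is FPT with respect to $n+\mathtt b$. By Proposition 3, this cannot hold unless FPT = W[1]. The procedure given there enumerates at least $m^k$ strings for bundles of size $k$, and the stated running time does not account for this factor. None of our proofs uses that theorem.

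## 4 Conclusion

Under SETH, and with $\lambda$ part of the input, guessing all representatives gives the asymptotically optimal exponent for Median-UK. For unit costs or constant $\lambda$, the exponent is at most $3n/4+O(1)$.

Three questions remain. Is $3/4$ the right constant for committee selection? How large must $\lambda$ be, relative to $m$, for the exponent to reach $n-o(n)$? Can the lower bound of Theorem 1 be sharpened to $n-O(1)$?

## Appendix: Deferred Proofs

### A.1 Proof of Proposition 1

Put $\eta=\varepsilon/4$. By SETH, there is a $k$ such that $k$-SAT has no $O(2^{(1-\eta)N})$-time algorithm. The sparsification lemma [11] rewrites a $k$-CNF formula, in $2^{\eta N}N^{O(1)}$ time, as a disjunction of at most $2^{\eta N}$ $k$-CNF formulas on the same variables. Each has at most $CN$ clauses, where $C$ depends only on $k$ and $\eta$.

Let $D=\lceil kC/\eta\rceil$. In each of these formulas, at most $\eta N$ variables occur in more than $D$ clauses. Trying all their values leaves at most $2^{2\eta N}$ formulas in total, each with at most $D$ occurrences per variable. Solving each in $O(2^{(1-\varepsilon)N})$ time would solve $k$-SAT in $2^{(1-2\eta)N}N^{O(1)}$ time, a contradiction. ∎

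### A.2 Proof of Corollary 2

If the optimum $\mathrm{OPT}$ is zero, the empty bundle suffices. Otherwise, let $t^*$ be a feasible vector of value $\mathrm{OPT}$. Guess $\mu=\max_vu_v(t_v^*)$ among the at most $nm$ positive utilities.

For each $j\in[0,\lfloor n/\delta\rfloor]^n$, let $t_v$ be the largest rank with $u_v(t_v)\ge j_v\delta\mu/n$. Skip $j$ if no such rank exists for some voter. Test each resulting $t$ by the algorithm of [5], and return the best bundle found. This takes $f(n)\,\delta^{-n}\,\mathrm{poly}$ time.

For $j_v=\lfloor n\,u_v(t_v^*)/(\delta\mu)\rfloor$, we have $t\ge t^*$ coordinatewise, so $t$ is feasible. Its value is at least $\mathrm{OPT}-\delta\mu\ge(1-\delta)\mathrm{OPT}$.

For the lower bound, Borda utilities give $\mathrm{OPT}<nm$. An approximation with $\delta=1/(nm)$ is therefore exact. The faster scheme would solve the instances of Theorem 1 in $f(n)\,m^{(1-\varepsilon)n+O(1)}$ time, which contradicts that theorem for large $n$. ∎

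### A.3 Proof of Proposition 3

In Multicolored Clique, we are given a $k$-partite graph with $k\ge2$, in which the vertices of each class are numbered by $[N]$. The question is whether it contains a $k$-clique. This problem is W[1]-hard with respect to $k$, and under ETH it has no $f(k)N^{o(k)}$-time algorithm [6].

Create a unit-cost item for every edge, and two voters $i^+,i^-$ for every class $i$. Put $M=kN$. An edge whose endpoint in class $i$ has number $x$ gets utility $M+x$ from $i^+$ and utility $M+N-x$ from $i^-$. Both voters give utility zero to edges that miss class $i$. Set
$$\lambda=k-1,\qquad\mathtt b=\binom k2,\qquad\mathtt{u_{tgt}}=k(2M+N).$$

The edges of a $k$-clique form a solution. Conversely, let $Z$ be a solution. If some class meets fewer than $k-1$ edges of $Z$, then both its voters have satisfaction zero. The total is then at most $2(k-1)(M+N)<2kM$, which is below the target.

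So every class meets at least $k-1$ edges of $Z$. By the budget, every class meets exactly $k-1$, and $|Z|=\binom k2$. The two voters of a class together receive $2M+N+\min x-\max x$, where $x$ ranges over the numbers of the chosen endpoints in that class. Reaching the target forces these endpoints to coincide in every class. Thus $Z$ consists of $\binom k2$ distinct edges on $k$ vertices, which form a clique.

The construction takes polynomial time, with $n=2k$ and $\mathtt b=\binom k2$. Both statements follow. ∎
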